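\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\title{The Garden of Eden Theorem and One-Way Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{prop}{Proposition}
\newtheorem{deff}{Definition}
\newtheorem{theor}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sym}{\mathrm{Sym}}
\begin{document}
\begin{abstract}
Let $\tau$ be a surjective cellular automaton over a computable amenable group. By a theorem of Alpeev, $\tau$ preserves asymptotic Kolmogorov complexity. We ask whether the preserved information can be recovered. We construct a finitely generated metabelian group and a surjective automaton over it, with two symbols and a parity rule, which is a one-way function in the sense of Levin: every probabilistic algorithm finds a preimage of a uniformly random configuration with probability zero. No unproved assumption is used. Over $\Z^2$ we prove a counterpart for polynomial time, in the form of a reduction. For every polynomial-time family of unique sink orientations there is a single surjective automaton for which finding preimages of finite words is at least as hard as finding the sinks. In particular, inverting one fixed surjective automaton in polynomial time would solve parity games and simple stochastic games in polynomial time.
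\end{abstract}
\maketitle
keywords: Kolmogorov complexity, cellular automata, Garden of Eden theorem, one-way functions, unique sink orientations

\section{Introduction}

Let $G$ be an infinite computable amenable group and let $A$ be a finite alphabet. The information per site of a configuration $x\in A^G$ is measured by its asymptotic Kolmogorov complexity
\[
hc(x)=\limsup_{n\to\infty}\frac{C(x|_{F_n})}{|F_n|},
\]
where $\{F_n\}$ is a F\o lner sequence with $C(F_n)=o(|F_n|)$. Alpeev \cite{A} added a clause to the Garden of Eden theorem: a cellular automaton $\tau$ is surjective if and only if $hc(\tau(x))=hc(x)$ for all $x$. So a surjective automaton destroys no information in the bulk, even when it is not injective. The proof lists all preimages of a finite word, and it does not tell whether the surviving information is accessible. We study the most modest form of this question: given $y$, can one find \emph{some} $x$ with $\tau(x)=y$?

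For the standard examples one can. The inverse of a bijective automaton is an automaton. Over $\Z$, preimages of finite words are found in polynomial time as paths in a finite graph. Also, a surjective automaton over $\Z$ is finite-to-one \cite{He}, so every preimage of $y$ is computable from $y$.

The hardness results known to us are of a different kind. Kari \cite{Ka} and Kapytka \cite{Kap} show that inverses can be very large when the automaton varies. Salo and T\"orm\"a \cite{ST} encode circuit satisfiability in preimages under the Game of Life, which has Gardens of Eden. Applebaum, Ishai and Kushilevitz \cite{AIK} obtain one-way functions from one step of a planar automaton under coding assumptions, without requiring surjectivity. H\aa stad \cite{Ha} gives permutations in $\mathrm{NC}^0$ whose inversion is P-complete, and thus still polynomial. For infinite sequences, Levin asked for a computable map which preserves randomness and which no algorithm inverts with positive probability. Barmpalias and Zhang \cite{BZ} found one (they also describe independent work of G\'acs). Their map moves bits over unbounded distances, following an enumeration of the halting problem.

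We will prove that a one-way function in Levin's sense can be local and homogeneous. Over a suitable finitely generated metabelian group, a surjective rule of the form
\[
\tau(x)(g)=\sum_{s\in S}x(gs)\bmod 2
\]
is one-way (theorem \ref{oneway}). More precisely, a Martin-L\"of random configuration computes one of its preimages exactly when it computes the halting problem. By Alpeev's theorem, this automaton preserves the asymptotic complexity of every configuration.

We do not know whether such an automaton exists over $\Z^d$. Over $\Z^2$ we consider instead the time needed to invert finite words. For a surjective automaton a solution always exists, so this problem is not NP-hard unless $\mathrm{NP}=\mathrm{coNP}$. We will show that sink finding in any polynomial-time family of unique sink orientations reduces to it, for an automaton depending only on the family (theorem \ref{plane}). For a natural subclass of surjective automata, and with larger alphabets allowed in the sink problem, there is also a reduction in the opposite direction. The sink problem contains parity games and simple stochastic games. We know of no polynomial algorithm for these; see \cite{O} for recent progress on games and \cite{U} for a lower bound for general orientations. Theorem \ref{plane} is a reduction, and we claim no unconditional lower bound over $\Z^2$.

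Here is the plan. Section \ref{prelim} recalls the facts we need. In section \ref{linear} we determine when a random configuration computes a preimage under a linear automaton. In section \ref{lamp} we construct the one-way automaton. In section \ref{networks} we turn a unique sink orientation into a planar network which stays injective however it is damaged. In section \ref{automata} we put a whole family of such networks into one automaton.

\section{Cellular automata and randomness}\label{prelim}

A group is computable if it is realized on $\mathbb N$ with computable multiplication. A word is a map from a finite subset of $G$ to $A$. We write $C(x)$ and $C(x|y)$ for plain and conditional complexity.

\begin{deff}
A cellular automaton is a map $\tau:A^G\to A^G$ of the form $\tau(x)(g)=\mu\bigl((x(gs))_{s\in S}\bigr)$, where $S\subset G$ is a finite memory set and $\mu:A^S\to A$. It is pre-injective if any two configurations which differ on a finite nonempty set have different images.
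\end{deff}

The same formula sends a word with domain $FS$ to a word with domain $F$.

\begin{theor}\label{goe}
Let $G$ be an infinite computable amenable group with a F\o lner sequence such that $C(F_n)=o(|F_n|)$. For a cellular automaton $\tau$ over $G$ these conditions are equivalent:
\begin{enumerate}
\item $\tau$ is surjective;
\item $\tau$ is pre-injective;
\item $hc(\tau(x))=hc(x)$ for all $x$.
\end{enumerate}
\end{theor}
\begin{proof}
See \cite[theorem 5.8.1]{CC} and \cite[theorem 3]{A}.
\end{proof}

Let $\nu$ be the uniform Bernoulli measure. A configuration is (Martin-L\"of) random relative to an oracle $Z$ if it avoids $\bigcap_k U_k$ for every sequence of sets $U_k$ which are effectively open relative to $Z$, uniformly in $k$, and satisfy $\nu(U_k)\le 2^{-k}$.

\begin{prop}\label{random}
For every $Z$, almost every configuration is random relative to $Z$. The oracles which compute the halting problem form a null set.
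\end{prop}
\begin{proof}
The first statement holds because there are countably many tests. For the second see \cite[corollary 8.12.2]{DH}.
\end{proof}

The next definition is Levin's (see \cite{BZ}), in the case of a total measure-preserving map.

\begin{deff}
A computable map $\tau:A^G\to A^G$ preserving $\nu$ is one-way if the following holds for every oracle machine. If the machine is given $y$ distributed according to $\nu$ and an independent sequence of fair bits, then it prints an element of $\tau^{-1}(y)$ with probability zero.
\end{deff}

\section{Linear automata}\label{linear}

In this section $G$ is an infinite computable group, $Q$ is a finite set and $A=\F_2^Q$. Let $V$ be the free left $\F_2[G]$-module with basis $[q]$, $q\in Q$. The elements $g[q]$ form a basis of $V$ over $\F_2$. Configurations are exactly the linear functionals on $V$, by the pairing $\langle g[q],x\rangle=x(g)_q$.

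Every module endomorphism $\tau^*$ of $V$ defines a cellular automaton $\tau$ by
\[
\langle v,\tau(x)\rangle=\langle\tau^*v,x\rangle .
\]
We call such automata linear, and we put $W=\tau^*V$. If $w\in W$, then $\langle w,x\rangle$ can be read off from finitely many symbols of $\tau(x)$, possibly very distant ones.

Fix a computable numbering of the elements $g[q]$. A configuration becomes a sequence of bits $x_0,x_1,\dots$. Let $V_k$ be the span of the elements with numbers less than $k$.

\begin{prop}\label{extension}
Suppose that $\tau^*$ is injective. Then $\tau$ is surjective and preserves $\nu$. A string $u=u_0\dots u_{k-1}$ extends to a preimage of $y$ if and only if $\langle\tau^*v,u\rangle=\langle v,y\rangle$ whenever $\tau^*v\in V_k$.
\end{prop}
\begin{proof}
The equation $\tau(x)=y$ says that $x$ extends the functional $\tau^*v\mapsto\langle v,y\rangle$, which is well defined on $W$. Functionals on $W$ and on $V_k$ have a common extension to $V$ if and only if they agree on $W\cap V_k$. This gives the last statement, and for $k=0$ it gives surjectivity. A continuous surjective endomorphism of a compact group preserves the Haar measure.
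\end{proof}

The idea of extracting a search bound from the running time of an inverter comes from \cite{BZ}.

\begin{prop}\label{criterion}
Suppose that $\tau^*$ is injective and that $y$ is random relative to $Z$. The pair $(y,Z)$ computes a preimage of $y$ if and only if it computes the set $W$.
\end{prop}
\begin{proof}
Suppose that $W$ is available. Then we can list $W\cap V_k$, and for each of its elements $w$ we can find by search the $v$ with $\tau^*v=w$. By proposition \ref{extension} we can decide which strings extend to a preimage of $y$. So we can print a preimage bit by bit.

Conversely, let a machine $M$ with oracles $y$ and $Z$ print a preimage $x$. Slowing $M$ down, we may assume that during its first $m$ steps it reads no bit $y_j$ with $j\ge m$. Consider the following way to predict $y_m$ from $y_0,\dots,y_{m-1}$ and $Z$. Run $M$ for $m$ steps, and let $x_0,\dots,x_{k-1}$ be the bits printed. Look for the first $v\in V_{m+1}\setminus V_m$ with $\tau^*v\in V_k$. If there is none, make no prediction. Otherwise predict the unique value of $y_m$ for which $\langle v,y\rangle=\langle\tau^*v,x\rangle$.

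This procedure applies to any sequence. Let $U_j$ be the set of sequences on which it makes at least $j$ predictions, the first $j$ of them right. These sets are uniformly effectively open relative to $Z$, and $\nu(U_j)\le2^{-j}$. On our $y$ every prediction is right, because $\tau(x)=y$. Since $y$ is random, there is $m_0$ such that no prediction is made at any $m\ge m_0$.

Now let $w\in V$ be given. Choose $k$ with $w\in V_k$, and use $y$ and $Z$ to find a time $T\ge m_0$ by which $M$ has printed $k$ bits. If $w=\tau^*v$ with $v\in V_{m+1}\setminus V_m$ and $m\ge T$, then a prediction is made at $m$, which is impossible. Hence $w\in W$ if and only if $w\in\tau^*V_T$, and this is a finite check.
\end{proof}

For $G=\Z^d$ the set $W$ is a finitely generated submodule of a free module over a ring of Laurent polynomials, so it is decidable by Gr\"obner bases. Linear examples therefore require other groups.

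\section{Lamplighter groups and counter machines}\label{lamp}

Let $L$ be the direct sum of cyclic groups of order $3$ with generators $a_{k,j}$, where $k\in\{1,2\}$ and $j\in\Z$. Let $H=L\rtimes\Z^3$, where the element $t^n$ corresponding to $n\in\Z^3$ acts by
\[
t^na_{k,j}t^{-n}=a_{k,j+n_k}.
\]
Thus $H=(\Z/3\wr\Z)^2\times\Z$. This group is finitely generated, computable and metabelian, hence amenable.

We will treat characters of $L$ as tapes and let the group ring move heads along them. This device is due to Grabowski \cite{Gr1,Gr2}, who used it for $\ell^2$-Betti numbers. Counter machines were encoded in solvable groups by Kharlampovich \cite{Kh}.

A homomorphism $\omega:L\to\F_4^\times$ extends to a ring homomorphism $\omega:\F_2[L]\to\F_4$. By Fourier inversion on a finite subgroup of $L$, an element killed by all $\omega$ is zero. Put
\[
e_{k,j}=a_{k,j}+a_{k,j}^2 .
\]
Then $\omega(e_{k,j})$ is $0$ if $\omega(a_{k,j})=1$, and is $1$ otherwise. In the second case we say that position $j$ of tape $k$ is \emph{marked}. Every set of marks occurs for some $\omega$.

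\begin{deff}
A two-counter machine has a finite set of states $Q$, an initial state $q_0$ and two nonnegative counters. Let $b\in\{0,1\}^2$ record which counters are zero, with $b_k=1$ meaning zero. For each pair $(q,b)$ the machine either stops, or passes to a state $q'(q,b)$ and adds a vector $d(q,b)\in\{-1,0,1\}^2$ to the counters. It never decreases a zero counter.
\end{deff}

By Minsky's theorem \cite[chapter 14]{M}, we can fix a machine for which the halting problem reduces to the set of $m$ such that the run from $q_0$ with counters $(m,0)$ stops. For every pair $(q,b)$ at which the machine does not stop, put
\[
\rho_{q,b}=\prod_{k=1,2}(1+b_k+e_{k,0})\prod_{k:\ d_k(q,b)=1}(1+e_{k,1}).
\]
Define a module endomorphism $\Theta$ of $V=\bigoplus_q\F_2[H][q]$ by
\[
\Theta[q]=\sum_b\rho_{q,b}\,t^{(d(q,b),1)}\,[q'(q,b)],
\]
where the sum is over the $b$ at which the machine does not stop. Finally, put
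\[
w_m=\chi_m\,t^{(m,0,0)}[q_0],\qquad\chi_m=e_{1,0}\,e_{2,0}\prod_{j=1}^m(1+e_{1,j}).
\]

\begin{prop}\label{halting}
The map $1+\Theta$ is injective. Its image contains $w_m$ if and only if the machine stops when started with counters $(m,0)$.
\end{prop}
\begin{proof}
Every $v\in V$ is uniquely a finite sum $\sum\lambda_{n,q}t^n[q]$ with $\lambda_{n,q}\in\F_2[L]$. The map $\Theta$ raises $n_3$ by one. So the terms of a nonzero $v$ with the least $n_3$ survive in $(1+\Theta)v$, and this proves injectivity.

For each $\omega$ define a finitely supported function on $\Z^3\times Q$ by $v_\omega(n,q)=\omega(\lambda_{n,q})$. Define also a partial map $T_\omega$ of $\Z^3\times Q$ to itself. Given $(n,q)$, let $b_k=1$ if position $n_k$ of tape $k$ is marked, and $b_k=0$ otherwise. Put
\[
T_\omega(n,q)=\bigl(n+(d(q,b),1),\,q'(q,b)\bigr).
\]
We leave this undefined if the machine stops at $(q,b)$, or if for some $k$ we have $d_k(q,b)=1$ and position $n_k+1$ of tape $k$ is marked. Since $t^ne_{k,j}=e_{k,j+n_k}t^n$, the definition of $\Theta$ gives
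\begin{equation}\label{push}
(\Theta v)_\omega(c)=\sum_{c':\ T_\omega(c')=c}v_\omega(c').
\end{equation}

If $\omega(\chi_m)=0$, then $(w_m)_\omega=0$. Otherwise $(w_m)_\omega$ is the indicator of the point $c_0=((m,0,0),q_0)$. In that case, by induction along the $T_\omega$-orbit of $c_0$, for $k=1,2$ we have $n_k\ge0$, and $0$ is the only marked position of tape $k$ among $0,\dots,n_k$. So the orbit copies the run of the machine for as long as it is defined.

Suppose that the machine stops after $s$ moves. By \eqref{push}, $(\Theta^{s+1}w_m)_\omega=0$ for every $\omega$. Hence $\Theta^{s+1}w_m=0$, and
\[
w_m=(1+\Theta)(w_m+\Theta w_m+\dots+\Theta^sw_m).
\]

Suppose that the machine never stops. Take $\omega$ which marks only position $0$ on each tape. Let $O$ be the set of points at which all iterates of $T_\omega$ are defined. Then $c_0\in O$. A point $c$ lies in $O$ if and only if $T_\omega(c)$ is defined and lies in $O$. By \eqref{push}, the additive map $\sigma(v)=\sum_{c\in O}v_\omega(c)$ satisfies $\sigma(\Theta v)=\sigma(v)$. So $\sigma$ vanishes on the image of $1+\Theta$, whereas $\sigma(w_m)=1$.
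\end{proof}

It remains to move the states from the alphabet into the group. Adding unused states, assume that $|Q|=2^l$. Put $G=H\times\Sym(3)^l$. This group is again finitely generated, computable and metabelian.

\begin{prop}\label{scalar}
There is $\theta\in\F_2[G]$ such that the map $u\mapsto u(1+\theta)$ is injective on $\F_2[G]$ and its image is Turing equivalent to the halting problem.
\end{prop}
\begin{proof}
Let $r\in\Sym(3)$ have order $3$. The central idempotent $r+r^2$ generates a four-dimensional ideal of $\F_2[\Sym(3)]$. The representation $\Sym(3)=GL_2(\F_2)$ maps this ideal isomorphically onto the ring of $2\times2$ matrices. Taking tensor powers, we find a direct factor of the ring $\F_2[\Sym(3)^l]$ which is a full matrix ring, with matrix units $E_{q,q'}$, $q,q'\in Q$.

Write $\Theta[q]=\sum_{q'}\theta_{q,q'}[q']$ and put $\theta=\sum_{q,q'}\theta_{q,q'}E_{q,q'}$. Multiplication by $\theta$ raises $n_3$ by one, so injectivity follows as before. The map
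\[
\iota\Bigl(\sum_qv_q[q]\Bigr)=\sum_qv_qE_{q_0,q}
\]
is a bijection from $V$ onto $E_{q_0,q_0}\F_2[G]$, and $\iota(\Theta v)=\iota(v)\theta$. If $\iota(w)=u(1+\theta)$, then multiplying on the left by $E_{q_0,q_0}$ we may assume that $u\in\iota(V)$. Therefore $\iota(w)\in\F_2[G](1+\theta)$ if and only if $w\in(1+\Theta)V$. By proposition \ref{halting}, the halting problem reduces to $\F_2[G](1+\theta)$. The converse holds because this set is enumerable.
\end{proof}

Together with the previous section, this gives our first result.

\begin{theor}\label{oneway}
For some $l$ there is a finite subset $S$ of the metabelian group $G=(\Z/3\wr\Z)^2\times\Z\times\Sym(3)^l$ such that the automaton
\[
\tau(x)(g)=\sum_{s\in S}x(gs)\bmod2
\]
on $\{0,1\}^G$ has the following properties.
\begin{enumerate}
\item It is surjective and preserves $\nu$. Along any F\o lner sequence with $C(F_n)=o(|F_n|)$ we have $hc(\tau(x))=hc(x)$ for all $x$.
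\item A Martin-L\"of random configuration $y$ computes an element of $\tau^{-1}(y)$ if and only if it computes the halting problem.
\item It is one-way.
\end{enumerate}
\end{theor}
\begin{proof}
Let $S$ be the support of $1+\theta$, so that $\tau^*u=u(1+\theta)$. Statement (1) follows from proposition \ref{extension} and theorem \ref{goe}. Statement (2) follows from propositions \ref{criterion} and \ref{scalar}.

For (3), let $Z$ be the sequence of fair bits. By proposition \ref{random} and Fubini's theorem, almost surely $y$ is random relative to $Z$ and $(y,Z)$ does not compute the halting problem. By proposition \ref{criterion}, such a pair computes no preimage of $y$.
\end{proof}

\section{Outmaps and robust networks}\label{networks}

We turn to polynomial time. From now on $q\ge2$ is an integer and $\Z_q=\Z/q\Z$.

\begin{deff}
A map $s:\Z_q^n\to\Z_q^n$ is an outmap if for all $v\ne v'$ there is $j$ with $v_j\ne v'_j$ and $s_j(v)\ne s_j(v')$. Such a map is a bijection, and its unique zero is called the sink.

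A polynomial family assigns to every binary string $p$ an outmap $s_p$, with $q$ fixed. The dimension of $s_p$ (in unary) and the map $(p,v)\mapsto s_p(v)$ must be computable in polynomial time. The sink problem of the family is to find the sink of $s_p$, given $p$.
\end{deff}

For $q=2$ outmaps are the same as unique sink orientations of the cube \cite{SW}: $s_j(v)=1$ means that the $j$-th edge at $v$ points away from $v$.

Games give a well-known example. A discounted game has states $1,\dots,n$, each owned by Max or Min. State $i$ has two actions $a\in\{0,1\}$, given by rational affine functions $R_{i,a}:\mathbb R^n\to\mathbb R$ whose linear coefficients are nonnegative and have sum less than $1$. The value of the game is the unique vector $u$ such that $u_i$ is the maximum or the minimum of $R_{i,0}(u)$ and $R_{i,1}(u)$, according to the owner. Parity games, mean payoff games and simple stochastic games reduce in polynomial time to computing such values \cite{Co,J,ZP}. We include a proof of the following known fact, since we need an outmap for every input, including degenerate ones.

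\begin{prop}\label{games}
Computing the value of a discounted game reduces in polynomial time to the sink problem of a polynomial family with $q=2$.
\end{prop}
\begin{proof}
For $v\in\{0,1\}^n$ let $u^v$ solve the linear system $u_i=R_{i,v_i}(u)$. Let $\varphi_i(v)$ be the action which the owner of $i$ prefers at $u^v$, with ties resolved as $0$. Put $s(v)=v+\varphi(v)\bmod2$. If $s(v)=0$, then $u^v$ is the value.

Suppose that $v\ne v'$ violate the outmap condition, so that $\varphi_j(v)\ne\varphi_j(v')$ whenever $v_j\ne v'_j$. For such $j$ the functions $R_{j,0}$ and $R_{j,1}$ agree at some point $u$ of the segment $[u^v,u^{v'}]$. Let $\gamma<1$ be a common Lipschitz constant of all $R_{i,a}$ in the maximum norm. Then
\[
|u^v_j-u^{v'}_j|\le\gamma\|u^v-u\|+\gamma\|u-u^{v'}\|=\gamma\|u^v-u^{v'}\|.
\]
The resulting bound also holds when $v_j=v'_j$. So $u^v=u^{v'}$ and $\varphi(v)=\varphi(v')$, a contradiction. To strings which encode no game we assign the identity of $\Z_2$.
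\end{proof}

We want to compute an outmap by local equations. The usual method gives a variable to every gate of a circuit and outputs the error made at that gate. A surjective automaton must attain every pattern of errors, and the circuit itself may be drawn incorrectly. By the Garden of Eden theorem, injectivity has to survive all such damage. We cannot switch the whole circuit off after one error, because only boundedly many sites see that error. The next definition states what is needed.

\begin{deff}
Let $\Sigma$ be a finite abelian group. A network of size $N$ assigns to each cell $c\in[1,N]^2$ a map $\Phi_c:\Sigma^5\to\Sigma$. Its arguments are the value of $c$ and the values received from the four directions.

Let $K$ be a set of cells. Let $\beta$ prescribe a received value for each $c\in K$ and each direction in which the neighbour of $c$ is not in $K$. From a neighbour in $K$ a cell receives the value of that neighbour. The maps $\Phi_c$, $c\in K$, then define a map $\Phi^{K,\beta}:\Sigma^K\to\Sigma^K$. The network is robust if $\Phi^{K,\beta}$ is injective for all $K$ and $\beta$.

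A solution of the network is a zero of $\Phi^{K,\beta}$ for $K=[2,N-1]^2$ and some $\beta$.
\end{deff}

Note that a missing cell may send different values to different neighbours. We overcome this by comparing what is received in pairs, as in broadcast with abort \cite{GL}. We also use signals which are cut by an error on their way, as in Kari's construction \cite{Ka}.

\begin{prop}\label{robust}
For every polynomial family $(s_p)$ there are a finite abelian group $\Sigma$ and robust networks $\mathcal N_p$ over $\Sigma$, computable from $p$ in polynomial time, such that the sink of $s_p$ can be read off in polynomial time from any solution of $\mathcal N_p$.
\end{prop}
\begin{proof}
Let $s=s_p$ have dimension $n$. We build the network from \emph{nodes}. A node $u$ has a value $w_u\in\Z_q$ and a function $f_u$ of the values of some nodes. Its \emph{error} is $w_u-f_u$. A copy node is one whose function is the value of a single other node.

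\emph{Trees and circuits.} For each $k\le n$ take a binary tree $\mathcal T_k$ with root $r_k$, in which every other node copies its parent. Its leaves are called ports. There is one port $\pi^k_{ij}=\pi^k_{ji}$ for each unordered pair of indices $i,j\le n$, with $i=j$ allowed.

For each $i$ take an acyclic circuit $\mathcal C_i$ over $\Z_q$, whose input nodes copy the ports $\pi^k_{ij}$ for all $j$ and $k$. The circuit tests whether, for every $k$, the ports $\pi^k_{i1},\dots,\pi^k_{in}$ have a common value $v_k$. If so, we call $v$ the \emph{view} of $\mathcal C_i$, and the output node $o_i$ computes $v_i-s_i(v)$. If the test fails, it computes $0$. Such circuits can be built in polynomial time, with fan-in and fan-out at most $2$ and with a directed path from every node to $o_i$.

\emph{The drawing.} Put the nodes in the diagonal cells $(2,2),(3,3),\dots$, one in each, except that $r_i$ shares the cell of $o_i$. Draw each wire along the row of its source and then along the column of its target. Put a copy node in every intermediate cell of the wire, and count it as part of the tree or circuit containing the target. Choose $N$ so that the border cells are empty. Each cell now holds boundedly many nodes, and each node reads only its own cell and the adjacent ones.

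\emph{Chains.} The \emph{territory} of $i$ consists of $\mathcal C_i$, $\mathcal T_i$ and the ports read by $\mathcal C_i$. With an extra edge between $o_i$ and $r_i$, it is a connected graph of bounded degree. Going around a spanning tree, we get a walk $u_1,\dots,u_m$ from $o_i$ to $o_i$ which visits every node of the territory, each boundedly many times. Put a new node $h_t$ in the cell of $u_t$, for $1\le t\le m$. With $h_0=o_i$, define
\[
f_{h_t}=g_t\,w_{h_{t-1}},\qquad f_{r_i}=w_{h_m}.
\]
Here $g_t=0$ if $u_t$ belongs to $\mathcal C_i$ and has nonzero error, and $g_t=1$ otherwise. The number $g_t$ is determined by the data available in that cell.

A node lies in at most three territories. So the number of nodes in a cell is still bounded by an absolute constant $\Delta$. Add nodes with $f_u=0$ until each cell has exactly $\Delta$ nodes. Put $\Sigma=\Z_q^\Delta$, and let $\Phi_c$ list the errors of the nodes in $c$.

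\emph{Solutions.} In a solution all errors in the trees, circuits and chains vanish. Put $v_k=w_{r_k}$. Every circuit has view $v$, and the chains give $v_i=v_i-s_i(v)$ for all $i$. So $v$ is the sink.

\emph{Robustness.} Let $\Phi^{K,\beta}(w)=\Phi^{K,\beta}(w')$. Call a node present if its cell lies in $K$. Put $z_u=w_u-w'_u$ for present nodes and $z_u=0$ for the others. Whenever a present node reads a node $u$, the two values it receives differ by $z_u$. This is true for absent $u$ as well, since $\beta$ is the same for $w$ and $w'$.

Present nodes have equal errors in $w$ and $w'$. So a present copy node has the same $z$ as its source. Also, if $h_t$ is present, then $g_t$ is the same in $w$ and $w'$, and $z_{h_t}=g_tz_{h_{t-1}}$. Write $z_k=z_{r_k}$. Following the chain backwards from $r_k$, we obtain:
\begin{itemize}
\item[$(*)$] If $z_k\ne0$, then the whole territory of $k$ is present, $\mathcal C_k$ has no errors, and $z_{o_k}=z_k$.
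\end{itemize}
It follows that every port of $\mathcal T_k$ has difference $z_k$. For $z_k\ne0$ this holds because the whole tree is present. For $z_k=0$ it follows by induction from the root, whichever nodes are present.

Suppose that $z_i\ne0$ for some $i$. By $(*)$, the circuit $\mathcal C_i$ works correctly on the actual values of its ports, and its outputs in $w$ and $w'$ differ. So its test succeeds in at least one of $w$ and $w'$. The test only compares ports with equal differences, so it succeeds in both. Let $v$ and $v'$ be the two views. Then $v_k-v'_k=z_k$ for all $k$, and in particular $v\ne v'$.

Since $s$ is an outmap, there is $j$ with $z_j\ne0$ and $s_j(v)\ne s_j(v')$. The same argument shows that $\mathcal C_j$ works correctly and has a view in both $w$ and $w'$. These views are again $v$ and $v'$, because both circuits read the present ports $\pi^k_{ij}$ for all $k$. By $(*)$,
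\[
z_j=z_{o_j}=\bigl(v_j-s_j(v)\bigr)-\bigl(v'_j-s_j(v')\bigr)=z_j-\bigl(s_j(v)-s_j(v')\bigr),
\]
a contradiction.

Thus all $z_k$ vanish. Then $z$ vanishes on the trees, on the circuits by acyclicity, on the chains, and on the added nodes. Hence $w=w'$.
\end{proof}

\section{Cellular automata on the plane}\label{automata}

\begin{deff}
The inversion problem of a surjective automaton $\tau$ over $\Z^d$ with memory set $S$ is the following: given a word $y$ with domain $[1,n]^d$, find a word $x$ with domain $[1,n]^d+S$ such that $\tau(x)=y$.
\end{deff}

\begin{deff}
An automaton $\tau$ is strongly pre-injective if, whenever the set $D$ on which $x$ and $x'$ differ is finite and nonempty, $\tau(x)$ and $\tau(x')$ differ at some site of $D$.
\end{deff}

By theorem \ref{goe}, a strongly pre-injective automaton over $\Z^d$ is surjective.

Fix the networks $\mathcal N_p$ of proposition \ref{robust}. Each of their cells will be represented by a square of \emph{control symbols}, in the manner of the macro-tiles of \cite{DRS}. A control symbol has a flag and a side letter for each of the directions west, east, south and north. It also has a parity bit, a map $\Phi:\Sigma^5\to\Sigma$, and some working data.

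We will impose \emph{inner constraints} on pairs of horizontally or vertically adjacent symbols. A \emph{block} is a rectangular word which satisfies the inner constraints, and in which each flag is raised exactly along the corresponding side. Side letters are read upwards or rightwards.

\begin{prop}\label{blocks}
The finite control alphabet and the inner constraints can be chosen so that the following holds.
\begin{enumerate}
\item The constraints force equal parities on horizontal neighbours and opposite parities on vertical ones. A symbol with the south flag raised has parity $0$.
\item Every block is a square and has a label $(p,i,j)$, where $(i,j)$ is a cell of $\mathcal N_p$. All its symbols carry the map $\Phi_{(i,j)}$ of $\mathcal N_p$. Its west and south sides spell the code of $(p,i,j)$, its east side that of $(p,i+1,j)$, and its north side that of $(p,i,j+1)$, each followed by blanks.
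\item Given $p$, one can construct in polynomial time blocks of a common size for all the cells of $\mathcal N_p$.
\end{enumerate}
\end{prop}
\begin{proof}
This is the standard encoding of a computation by tiles. We impose (1) directly, and require $\Phi$ to be constant. Take four tracks which are constant along columns, each holding a string followed by blanks. The first two give the south and north letters. The west and east letters are constant along rows. A diagonal signal runs from the south-west corner to the north-east corner. It forces the block to be a square, and on the diagonal the west and east letters must equal the other two tracks.

The remaining working data form the space-time diagram of a one-tape Turing machine. It starts in the south-west corner, reads the tracks and $\Phi$, and must accept without leaving the block. It accepts exactly when the four strings and $\Phi$ are as in (2). It runs in polynomial time, which gives (3).
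\end{proof}

Consider an arbitrary configuration of control symbols. Call a site $u$ \emph{correct} if the following holds for each of its four neighbours $u'$.
\begin{itemize}
\item The flag of $u$ facing $u'$ equals the flag of $u'$ facing $u$. If these flags are lowered, the inner constraint holds. If they are raised, the side letters facing each other agree.
\item The two flags of $u$ in the perpendicular directions equal those of $u'$.
\end{itemize}

Rows of parity $0$ are traversed eastwards and rows of parity $1$ westwards. The \emph{successor} $u^+$ is the next site in this direction, unless the flag of $u$ in this direction is raised. In that case $u^+$ is the northern neighbour, unless the north flag is raised too, and then $u$ is called \emph{last}. The \emph{predecessor} $u^-$ and the \emph{first} sites are defined in the same way, using the opposite direction and the south flag.

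\begin{prop}\label{snake}
For a correct site $u$ we have $(u^-)^+=u$ if $u$ is not first, and $(u^+)^-=u$ if $u$ is not last. A path of correct sites which follows successors, or follows predecessors, never repeats a site. A path of correct sites which follows successors from a first site to a last site fills a block.
\end{prop}
\begin{proof}
The first statement follows from the matching of flags and parities. The second holds because such a path keeps its direction within a row, and all its vertical steps go the same way.

A first site has its south flag raised, so it has parity $0$ and its west flag is raised. The path from it runs east until it meets a raised east flag. All sites of this segment have the same south and north flags. If the north flag is raised, the path ends. Otherwise the sites directly above repeat the west and east flags of the segment, and have the opposite parity and lowered south flags. So the path returns over exactly the same columns. By induction it fills a rectangle whose flags are raised exactly on the sides. The inner constraints hold by correctness.
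\end{proof}

We now define the automaton $\tau$. A symbol at a site $u$ consists of a control symbol and three registers $a(u)\in\Sigma^5$, $b(u)\in\Sigma$ and $w(u)\in\Sigma$. The automaton keeps the control symbol and replaces the registers by
\[
a(u)-\hat a(u),\qquad b(u)-\hat b(u),\qquad w(u)-\hat w(u).
\]
At an incorrect site $\hat a$, $\hat b$ and $\hat w$ are zero. At a correct site they are as follows.
\begin{itemize}
\item $\hat w(u)=w(u^-)$. If $u$ is first, then $\hat w(u)=b(u)$.
\item $\hat a(u)=a(u^-)+e(u)$, with the first term omitted if $u$ is first. The five coordinates of $e(u)$ correspond to the arguments of $\Phi$, and are zero except at the following corners, which are recognized by their flags. At a south-west corner, the own, west and south coordinates are the values of $w$ at $u$ and at its western and southern neighbours. At a south-east corner, the east coordinate is $w$ at the eastern neighbour. At a north-west corner, the north coordinate is $w$ at the northern neighbour.
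\item $\hat b(u)=g(u)\,b(u^+)$. If $u$ is last, then $\hat b(u)=g(u)\bigl(a_0(u)-\Phi(a(u))\bigr)$, where $a_0$ is the own coordinate. Here $g(u)=1$ if $a(u)=\hat a(u)$ and $w(u)=\hat w(u)$, and $g(u)=0$ otherwise.
\end{itemize}
Thus $a$ collects the arguments, $b$ carries the result back through the whole block, and $w$ spreads it over the block. The memory set consists of the origin and its four neighbours. Note that $g(u)$ can be read off from the image at $u$.

\begin{prop}\label{strong}
The automaton $\tau$ is strongly pre-injective.
\end{prop}
\begin{proof}
Suppose that $x$ and $x'$ differ exactly on a finite nonempty set $D$, and that their images agree on $D$. Then their control symbols agree everywhere. Write $\delta a$, $\delta b$, $\delta w$ for the differences of the registers. At $u\in D$ these equal the differences of $\hat a$, $\hat b$, $\hat w$. So every site of $D$ is correct. Moreover, $g$ is the same in $x$ and $x'$ on $D$.

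First, $\delta w$ is not identically zero. Suppose it is. If $\delta a(u)\ne0$, then $u$ is not first and $\delta a(u^-)\ne0$. By proposition \ref{snake} this would give infinitely many sites of $D$, so $\delta a=0$. In the same way, following successors, $\delta b=0$. Then $D$ is empty, a contradiction.

Let $\delta w(u)\ne0$. The same difference occurs at $u^-$, and so on. Since $D$ is finite, we reach a first site $u_1$ with $\delta b(u_1)=\delta w(u)$. Any site with $\delta b\ne0$ lies in $D$ and has $g=1$. Unless it is last, its successor has the same $\delta b$. So from $u_1$ we reach a last site $u_2$ within $D$. By proposition \ref{snake}, this path fills a block $B$ containing $u$. Call the blocks obtained in this way \emph{active}.

On an active block $g=1$ in both configurations. Hence $w$ is constant on $B$, with values $w_B$ in $x$ and $w'_B\ne w_B$ in $x'$. The register $a(u_2)$ consists of this constant and the four values of $w$ which $B$ reads outside itself. Since $\delta b(u_2)=w_B-w'_B=\delta a_0(u_2)$, the rule at the last site shows that
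\begin{equation}\label{same}
\Phi(a(u_2))\text{ is the same in $x$ and in $x'$.}
\end{equation}

Let $B$ be active with label $(p,i,j)$, and suppose that $\delta w\ne0$ at one of the four outside sites which it reads. Take, for example, the western neighbour of its south-west corner. This site lies in an active block $B'$. Its east and south flags are raised, so it is the south-east corner of $B'$. Along the west side of $B$ the north flags match those of the western neighbours. Therefore the squares $B$ and $B'$ have the same size and share a whole side. The side letters agree, so the label of $B'$ is $(p,i-1,j)$. The other three directions are treated in the same way.

Fix an active block $B_0$, with side $m$ and label $(p,c_0)$. Let $K$ be the set of cells $c$ for which $B_0+m(c-c_0)$ is an active block with label $(p,c)$. Consider $c\in K$ and a direction. If the neighbouring cell is in $K$, then the block of $c$ reads the constant value of the neighbouring block. If not, then by the previous paragraph it reads the same value in $x$ and $x'$. These common values define $\beta$. By \eqref{same}, the map $\Phi^{K,\beta}$ of $\mathcal N_p$ takes equal values at the distinct points $(w_B)$ and $(w'_B)$. This contradicts robustness.
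\end{proof}

\begin{prop}\label{readoff}
From $p$ one can compute in polynomial time a square word $y_p$, such that any preimage of $y_p$ yields a solution of $\mathcal N_p$ in polynomial time.
\end{prop}
\begin{proof}
Assemble the blocks of proposition \ref{blocks}(3) according to their labels, and put zero in all registers. A preimage has the same control symbols on this square. So all sites in the blocks of the cells $[2,N-1]^2$ are correct. At these sites $a=\hat a$, $w=\hat w$, $g=1$ and $b=\hat b$. Hence $w$ and $b$ are equal to one constant $w_B$ on each such block $B$. At its last site $u$, the register $a(u)$ consists of $w_B$ and the four received values, and $w_B=w_B-\Phi(a(u))$. So the values $w_B$ form a solution.
\end{proof}

We arrive at our second result.

\begin{theor}\label{plane}
For every polynomial family of outmaps there is a strongly pre-injective, and hence surjective, cellular automaton over $\Z^2$ such that the sink problem of the family reduces in polynomial time to its inversion problem.

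Conversely, the inversion problem of any strongly pre-injective automaton over $\Z^d$ reduces in polynomial time to the sink problem of a polynomial family of outmaps, for some $q$.
\end{theor}
\begin{proof}
The first part follows from propositions \ref{robust}, \ref{strong} and \ref{readoff}.

For the second, we may assume that $|A|\ge2$ and identify $A$ with $\Z_q$. Let $p$ encode a word $y$ on a cube $F$. For $v\in A^F$ let $\bar v$ be its extension by zero, and put $s_p(v)=\tau(\bar v)|_F-y$. By strong pre-injectivity $s_p$ is an outmap, and its sink gives a preimage of $y$. To the other strings we assign the identity of $\Z_q$.
\end{proof}

Let $C^t(x|y)$ be the conditional complexity with running time at most $t$. The last statement shows what it would take to remove exhaustive search from the conservation of complexity.

\begin{cor}
There is a surjective cellular automaton over $\Z^2$ with the following properties. Every square word $y$ has a preimage $x$ with $C(x|y)=O(1)$. If for some polynomial $t$ every square word $y$ of side $n$ has a preimage $x$ with $C^{t(n)}(x|y)=O(\log n)$, then parity games, mean payoff games and simple stochastic games can be solved in polynomial time. In particular, this follows if the inversion problem can be solved in polynomial time.
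\end{cor}
\begin{proof}
Apply theorem \ref{plane} to the family of proposition \ref{games}. The lexicographically first preimage has $C(x|y)=O(1)$. Under the hypothesis, we find a preimage in polynomial time by running all programs of length $O(\log n)$ for $t(n)$ steps and checking their outputs. This solves the sink problem, and hence the games.
\end{proof}

\end{document}
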